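\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Finding Stationary Points with Stochastic Gradient Descent:\\
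Cyclic Step Sizes Break the $\epsilon^{-4}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many iterations plain stochastic gradient descent (SGD) needs before one of its own iterates has gradient norm $\epsilon$, on nonconvex functions with Lipschitz gradient and Hessian. If the noise has a bounded $q$-th moment, $q\geq2$, the complexity under the best bounded step sizes is
\[
\tilde\Theta\big(\epsilon^{-7/2}+\epsilon^{-2q/(q-1)}\big).
\]
In particular, it is $\tilde\Theta(\epsilon^{-7/2})$ exactly when $q\geq 7/3$. The upper bound is dimension-free and is attained by a fixed periodic schedule, without momentum, clipping, added noise or averaging. The lower bounds hold even if derivatives of all orders are Lipschitz. We also prove that the step size has to come back up: every schedule consisting of one warm-up and one decay needs $\tilde\Omega(\epsilon^{-4})$ iterations, even with bounded noise. For smooth convex functions a single decay suffices, and the last iterate attains the near-optimal complexity $\tilde\Ocal(\epsilon^{-2})$.
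\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) repeats the update $\bx_{t+1}=\bx_t-\eta_t\bg_t$, where $\bg_t$ is an unbiased estimate of $\nabla f(\bx_t)$. The only thing left to the user is the sequence of step sizes $\eta_t$. In practice this choice matters a great deal, and schedules which repeatedly lower and raise the step size are widely used \cite{loshchilov,smith}. The standard nonconvex theory does not reflect this. Ghadimi and Lan \cite{ghadimi} showed that a constant step size gives a point with expected gradient norm $\epsilon$ after $\Ocal(\epsilon^{-4})$ iterations, and when only a Lipschitz gradient and bounded variance are assumed, no algorithm does better \cite{arjevani23}.

Fang, Lin and Zhang \cite{fang} improved the bound for SGD to $\tilde\Ocal(\epsilon^{-7/2})$. Their analysis is for bounded noise, and has four further ingredients:
\begin{enumerate}
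\item \textbf{Aggregation.} The output is an average over an adaptively chosen stretch of iterates.
\item \textbf{A Lipschitz Hessian.}
\item \textbf{Dispersive noise.} The noise is sufficiently spread out in every direction.
\item \textbf{Bounded dimension.} The bound grows with the logarithm of the dimension.
\end{enumerate}
Drori and Shamir \cite{drori} asked which of these are necessary for SGD to go below $\epsilon^{-4}$. Without a Lipschitz Hessian they proved an $\Omega(\epsilon^{-4})$ lower bound, even with aggregation. With a Lipschitz Hessian and no aggregation, they proved $\Omega(\epsilon^{-3})$ for general step sizes, and $\Omega(\epsilon^{-4})$ for the standard schedules, the latter already on convex quadratics. They took this as strong evidence that the iterates of SGD cannot beat $\epsilon^{-4}$ under any schedule.

In this paper we close the gap between $\epsilon^{-3}$ and $\epsilon^{-4}$. Of the four ingredients, only the Lipschitz Hessian is needed. The complexity is governed by two things which are not on the list: the shape of the schedule and the tails of the noise. Specifically:
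\begin{itemize}
\item If the noise has a bounded $q$-th moment, SGD with a fixed cyclic schedule produces an iterate with expected gradient norm $\epsilon$ within $\tilde\Ocal(\epsilon^{-7/2}+\epsilon^{-2q/(q-1)})$ iterations, in any dimension. This is our main result, Thm.~\ref{thm:cyclic} in Subsection~\ref{subsec:cyclic}. If averaging over fixed windows is allowed, a constant step size gives the same bound with no logarithmic factors (Thm.~\ref{thm:average}).
\item If the step sizes first increase and then decrease, the iterates need $\tilde\Omega(\epsilon^{-4})$ iterations. This holds on a single four-dimensional instance with bounded noise, even for random or adaptive schedules (Thm.~\ref{thm:unimodal} in Subsection~\ref{subsec:unimodal}). Cyclic schedules are thus polynomially faster, in the worst case, than all monotone ones.
\item Both terms of the upper bound are necessary for every bounded schedule, even if derivatives of all orders are Lipschitz (Thms.~\ref{thm:seven} and~\ref{thm:tails} in Subsection~\ref{subsec:arbitrary}). For $q=2$, the noise model of \cite{drori}, this gives $\Omega(\epsilon^{-4})$, with or without averaging. So the conclusion anticipated in \cite{drori} is correct at $q=2$ and fails for every $q>2$.
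\item For convex functions with Lipschitz gradient and noise of bounded variance, the last iterate of SGD with step decay has complexity $\Ocal(\epsilon^{-2}\log^2(1/\epsilon))$ (Thm.~\ref{thm:convex} in Section~\ref{sec:convex}).
\end{itemize}

The rate $\epsilon^{-7/2}$ is also attained by methods which modify the update, such as normalized SGD with transported momentum \cite{cutkosky20} and the online-to-nonconvex conversion \cite{cutkosky23}. These need only bounded variance, and under that assumption their rate is optimal \cite{arjevani20}. With a Lipschitz $p$-th derivative, extrapolated momentum attains $\tilde\Ocal(\epsilon^{-3-1/p})$ \cite{he}. Our results show what such modifications provide beyond a good schedule: tolerance of heavy tails, and the ability to use derivatives of order above two. For the noiseless problem under higher-order smoothness, see \cite{zhou}.

We end this section with the earlier work closest to our results and proofs. Non-monotone step sizes are known to accelerate gradient descent on deterministic convex problems \cite{altschuler,grimmer}. Geometric decay is known to improve the last iterate of SGD in function value, for least squares \cite{ge} and for convex functions \cite{jain}. We are not aware of an earlier polynomial separation between cyclic and monotone schedules for finding stationary points of nonconvex functions. Splitting the dynamics according to the sign of the curvature is an idea used in \cite{fang}. Measuring progress at an auxiliary point near the iterate is standard, see for example \cite{mania,davis}. What we add is a randomly restarted version of this splitting, which admits a one-step potential argument and needs no concentration, together with a two-sided formula for the gradient at the bottom of a cycle. Thm.~\ref{thm:tails} builds on the idea of \cite{drori} of letting the noise lift the iterate onto a plateau, and the exponent $2q/(q-1)$ appears in \cite{fatkhullin} for $q\leq2$.

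\section{Setting and Notation}\label{sec:setting}

Vectors are written in bold, $\norm{\cdot}$ is the Euclidean norm or the corresponding operator norm, and $[T]=\{1,\ldots,T\}$. The letters $c$ and $C$ stand for positive absolute constants, and $\tilde\Ocal,\tilde\Omega,\tilde\Theta$ hide powers of $\log(1/\epsilon)$.

The objective $f:\reals^d\to\reals$ has an $L$-Lipschitz gradient and, except in Section~\ref{sec:convex}, a $\rho$-Lipschitz Hessian. The initial point satisfies $f(\bx_1)-\inf f\leq\Delta$. SGD is the iteration
\begin{equation}\label{eq:sgd}
\bx_{t+1}=\bx_t-\eta_t\,(\nabla f(\bx_t)+\bxi_t),\qquad \eta_t\geq0.
\end{equation}
Let $\Fcal_t$ denote the history before $\bxi_t$ is drawn, which includes $\bx_t$ and $\eta_t$. For some $q\in[2,3]$, we assume
\begin{equation}\label{eq:noise}
\E[\bxi_t\mid\Fcal_t]=\mathbf 0\qquad\text{and}\qquad \E[\norm{\bxi_t}^q\mid\Fcal_t]\leq\sigma^q.
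\end{equation}
The law of the noise may otherwise depend on time and on the history. A bound on a higher moment, or an almost sure bound, implies \eqref{eq:noise} with $q=3$. Our upper bounds use step sizes fixed in advance. Our lower bounds allow any bounded $\Fcal_t$-measurable step sizes. This excludes clipping and normalization, where the step size depends on the current noise.

We write
\[
\Gamma:=L^{3-q}\rho^{q-2}\sigma^q .
\]
Since $\min\{\rho R^3,LR^2\}\leq L^{3-q}\rho^{q-2}R^q$ for $R\geq 0$, we have
\begin{equation}\label{eq:gamma}
\E\big[\min\{\rho\norm{\eta_t\bxi_t}^3,\,L\norm{\eta_t\bxi_t}^2\}\mid\Fcal_t\big]\leq\Gamma\eta_t^q .
\end{equation}

\section{Upper bounds in the non-convex case}\label{sec:upper}

\subsection{SGD with cyclic step sizes}\label{subsec:cyclic}

A \emph{cycle} with parameters $(\eta,J,K)$ consists of $2J$ phases of $K$ iterations each. The step size is constant within each phase, and takes the successive values
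\[
\eta,\ \frac\eta2,\ \ldots,\ \frac{\eta}{2^{J-1}},\quad \frac{\eta}{2^{J-1}},\ \ldots,\ \frac\eta2,\ \eta .
\]
The \emph{midpoint} of a cycle is the iterate reached after its first $J$ phases.

\begin{theorem}\label{thm:cyclic}
There are absolute constants $c,C$ for which the following holds. Let $0<\epsilon\leq\min\{L^2/\rho,(\rho\Delta^2)^{1/3}\}$ and $J=3+\lceil\log_2(L/\sqrt{\rho\epsilon})\rceil$, and set
\begin{equation}\label{eq:params}
\tau=\frac1{\sqrt{J\rho\epsilon}},\quad
\eta=c\min\Big\{\frac1L,\ \frac{\tau\epsilon^2}{J\sigma^2},\ \Big(\frac{\epsilon^2}{\Gamma}\Big)^{\frac1{q-1}}\Big\},\quad
K=\Big\lceil\frac\tau\eta\Big\rceil,\quad
M=\Big\lceil\frac{\Delta}{\tau\epsilon^2}\Big\rceil .
\end{equation}
Run SGD for $M$ cycles with parameters $(\eta,J,K)$, and let $\bx_{m_1},\ldots,\bx_{m_M}$ be their midpoints. Then
\[
\frac1M\sum_{j=1}^M\E\norm{\nabla f(\bx_{m_j})}\leq C\epsilon,
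\]
and the number of iterations is at most
\begin{equation}\label{eq:T}
C\left(J\,\frac{L\Delta}{\epsilon^2}+J^{5/2}\,\frac{\sqrt\rho\,\Delta\sigma^2}{\epsilon^{7/2}}+J\,\frac{\Delta\,\Gamma^{1/(q-1)}}{\epsilon^{2q/(q-1)}}\right).
\end{equation}
\end{theorem}

The theorem bounds both $\min_t\E\norm{\nabla f(\bx_t)}$ and $\E[\min_t\norm{\nabla f(\bx_t)}]$. To return a single point, one stops at the midpoint of a uniformly random cycle. Some such selection is unavoidable, since by \cite[Theorem~1]{drori} there is no dimension-free guarantee for an iterate fixed in advance.

The proof rests on two propositions. The first says that, whatever the schedule, SGD typically moves very little while its step sizes sum to about $\tau$.

\begin{proposition}\label{prop:move}
There are absolute constants $c\leq\frac12$ and $C$ for which the following holds. Let $\tau\geq\frac1{2L}$, and let the step sizes be deterministic, with
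\[
\eta_t\leq\eta\leq c\min\Big\{\frac1L,\ \frac1{\rho^2\sigma^2\tau^3}\Big\}.
\]
Let $1=t_0<t_1<\cdots<t_M$ satisfy $\sum_{t_{j-1}\leq t<t_j}\eta_t\leq8\tau$ for all $j$, and put $D_j^2=\max_{t_{j-1}\leq s,t\leq t_j}\E\norm{\bx_t-\bx_s}^2$. Then
\[
\frac1M\sum_{j=1}^MD_j^2\leq C\tau^2\Big(\frac{\Delta}{M\tau}+\frac{\eta\sigma^2}{\tau}+\Gamma\eta^{q-1}\Big).
\]
\end{proposition}

The classical analysis would give $L\eta\sigma^2$ in place of $\eta\sigma^2/\tau$, and this difference is the source of the speed-up. Intuitively, noise raises the function value only along directions of positive curvature. Along those directions the gradient steps undo the increase before the Hessian has had time to change. The term $\Gamma\eta^{q-1}$ accounts for rare steps which are so long that the Hessian does change.

The second proposition says that if SGD moves little during a cycle, then the gradient at its midpoint is small.

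\begin{proposition}\label{prop:valley}
Consider a cycle with parameters $(\eta,J,K)$ which starts at a deterministic time, and suppose that $\eta L\leq1$ and $2^{1-J}\eta KL\leq\frac12$. Let $\bx_m$ be its midpoint, and let $D^2=\max\E\norm{\bx_t-\bx_s}^2$, where the maximum is over $m-JK\leq s,t\leq m+JK$. Then
\[
\E\norm{\nabla f(\bx_m)}\leq\frac{2D}{\eta K}+\sigma\sqrt{\frac{8J}{K}}+3J\rho D^2 .
\]
\end{proposition}

The two halves of the cycle play symmetric roles here. The decreasing half shrinks the gradient along directions of positive curvature. The increasing half certifies the remaining directions, because a large gradient along them would have carried the later iterates far away. Both propositions are proved in Appendix~\ref{sec:proofs}.

\begin{proof}[Proof of Thm.~\ref{thm:cyclic}]
Take $c$ from Proposition~\ref{prop:move}, and let $y=L/\sqrt{\rho\epsilon}\geq1$. We first check the hypotheses of the propositions. Since $J\leq4+\log_2y\leq4y^2$, we have $\tau\geq\frac1{2L}\geq\eta$. Hence $\tau\leq\eta K\leq2\tau$, and the step sizes of a cycle sum to at most $4\eta K\leq8\tau$. Moreover,
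\[
\rho^2\sigma^2\tau^3\eta\leq \frac{c\rho^2\tau^4\epsilon^2}{J}\leq c
\qquad\text{and}\qquad
2^{1-J}\eta KL\leq2^{2-J}y\leq\frac12 .
\]

Apply Proposition~\ref{prop:move} with one block for each cycle. By \eqref{eq:params}, each of the three terms in its bound is at most $\epsilon^2$, so $\bar D^2:=\frac1M\sum_jD_j^2\leq C\tau^2\epsilon^2$. Averaging Proposition~\ref{prop:valley} over the cycles, and using Jensen's inequality, gives
\[
\frac1M\sum_{j=1}^M\E\norm{\nabla f(\bx_{m_j})}\leq\frac{2\bar D}{\tau}+\sigma\sqrt{\frac{8J\eta}{\tau}}+3J\rho\bar D^2\leq C\epsilon,
\]
because $J\eta\sigma^2\leq\tau\epsilon^2$ and $J\rho\tau^2\epsilon=1$.

Finally, $\epsilon^3\leq\rho\Delta^2$ implies $\tau\epsilon^2\leq\Delta$. The number of iterations is therefore $2JKM\leq8J\Delta/(\eta\epsilon^2)$, and substituting the value of $\eta$ gives \eqref{eq:T}.
\end{proof}

\subsection{SGD with a constant step size and averaging}

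Proposition~\ref{prop:move} also strengthens the first-order guarantee of \cite{fang}. It removes the dispersive noise, the dependence on the dimension, the adaptive choice of the window and all logarithmic factors.

\begin{theorem}\label{thm:average}
Let $\epsilon$ be as in Thm.~\ref{thm:cyclic}, and define $\tau,\eta,K,M$ by \eqref{eq:params} with $J=1$. Run SGD with the constant step size $\eta$ for $MK$ iterations, and let $\bar\bx_j$ be the average of $\bx_{(j-1)K+1},\ldots,\bx_{jK}$. Then $\frac1M\sum_{j}\E\norm{\nabla f(\bar\bx_j)}\leq C\epsilon$, and $MK$ is at most \eqref{eq:T} with $J=1$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:move} with $t_j=jK+1$. As in the previous proof, $\frac1M\sum_jD_j^2\leq C\tau^2\epsilon^2$ and $MK\leq4\Delta/(\eta\epsilon^2)$. With sums taken over the $j$-th window, \eqref{eq:sgd} gives
\[
\frac1K\sum_t\nabla f(\bx_t)=\frac{\bx_{t_{j-1}}-\bx_{t_j}}{\eta K}-\frac1K\sum_t\bxi_t .
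\]
Expanding $\nabla f$ around $\bar\bx_j$, the left-hand side differs from $\nabla f(\bar\bx_j)$ by at most $\frac\rho{2K}\sum_t\norm{\bx_t-\bar\bx_j}^2$. Thus $\E\norm{\nabla f(\bar\bx_j)}\leq D_j/\tau+\sigma/\sqrt K+\rho D_j^2/2$. The average of this over $j$ is at most $C\epsilon$.
\end{proof}

\section{Lower bounds in the non-convex case}\label{sec:lower}

In this section we show that neither the shape of the schedule nor the exponents in Thm.~\ref{thm:cyclic} are artifacts of the analysis. We call a family of functions $f=f_\epsilon$ \emph{uniformly smooth} if the functions are infinitely differentiable, $f(\mathbf 0)-\inf f\leq C$, and $\sup_\bx\norm{\nabla^kf(\bx)}\leq C_k$ for every $k\geq2$, with constants independent of $\epsilon$. Throughout the section, $\epsilon$ is smaller than a suitable absolute constant, $\bx_1=\mathbf 0$, and $\eta_t\in[0,\frac12]$.

This normalization loses nothing. If $f$ and the noise are both multiplied by $\alpha>0$, then SGD with step sizes $\eta_t$ on the new problem coincides with SGD with step sizes $\alpha\eta_t$ on the old one. By taking $\alpha$ small, the results below apply to any fixed $L,\rho,\Delta,\sigma>0$, any fixed bounds on finitely many higher derivatives, and step sizes bounded by any constant independent of $\epsilon$.

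We fix a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $\mu(s)=\int_0^s\chi(|r|)\,dr$. Then $\mu(s)=s$ on $[-1,1]$, $0\leq\mu'\leq1$ and $|\mu|\leq2$.

\subsection{Impossibility of acceleration with one warm-up and one decay}\label{subsec:unimodal}

A schedule is \emph{unimodal} if $\eta_1\leq\cdots\leq\eta_k\geq\eta_{k+1}\geq\cdots$ for some $k$. Examples are constant step sizes, and polynomial, linear, cosine and step decay, with or without a warm-up.

\begin{theorem}\label{thm:unimodal}
There is a uniformly smooth $f:\reals^4\to\reals$, and zero-mean noise with $\norm{\bxi_t}\leq\sqrt2$ whose law depends only on $\bx_t$, with the following property. For every unimodal schedule and every realization of the noise,
\[
\norm{\nabla f(\bx_t)}\geq\epsilon\qquad\text{for all } t\leq \frac{c\,\epsilon^{-4}}{\log(1/\epsilon)} .
\]
\end{theorem}

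The conclusion holds path by path, so it does not matter how the schedule is chosen. In the construction, SGD waits near a saddle point while the step size is large, and the noise alone keeps the gradient large. Once the step size has become small, the iterate is pushed off the saddle and onto a long slope.

\begin{proof}
Let $h=1/(7\log(1/\epsilon))$. For $s,u\in\reals$ and $\bv\in\reals^2$, define
\[
f(s,u,\bv)=-\mu(\epsilon s)+g(u)+\frac h2\norm{\bv}^2,
\qquad g'(u)=-u\chi(u^2)-\epsilon\mu(u)\chi(\epsilon^2u^2),\quad g(0)=0 .
\]
This family is uniformly smooth, and $g$ is even. On $[0,\infty)$ we have $0\leq-g'\leq2$. Moreover, $-g'(u)\geq u$ on $[0,1]$, $-g'(u)\geq\epsilon$ on $[\epsilon,1/\epsilon]$, and $-g'(u)\leq2\epsilon$ on $[2,\infty)$. Hence $\norm{\nabla f}\geq\epsilon$ whenever
\begin{equation}\label{eq:three}
0\leq s\leq1/\epsilon,\qquad\text{or}\qquad h\norm{\bv}\geq\epsilon,\qquad\text{or}\qquad \epsilon\leq|u|\leq1/\epsilon .
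\end{equation}

Put $V=(4\epsilon/h)^2$. The noise has no $s$-component. Its $\bv$-component is a unit vector orthogonal to $\bv$, multiplied by a random sign. Its $u$-component is a random sign if
\begin{equation}\label{eq:trigger}
u=0,\qquad s>\frac1{2\epsilon}\qquad\text{and}\qquad\norm{\bv}^2<V,
\end{equation}
and is zero otherwise. Thus $0\leq s_{t+1}-s_t\leq\epsilon\eta_t$ and $\norm{\bv_{t+1}}^2=(1-\eta_th)^2\norm{\bv_t}^2+\eta_t^2$.

Call a step \emph{large} if $\eta_t\geq4hV=64\epsilon^2/h$, and \emph{small} otherwise. By unimodality, the large steps are consecutive. Each of them satisfies
\begin{equation}\label{eq:heat}
\norm{\bv_{t+1}}^2-2V\geq(1-2\eta_th)(\norm{\bv_t}^2-2V).
\end{equation}
Let $T=h\epsilon^{-4}/512$, so that the small steps before time $T$ sum to at most $\epsilon^{-2}/8$.

Let $t_0$ be the first time at which \eqref{eq:trigger} holds. For $t<t_0$ we have $u_t=0$, and so
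\begin{equation}\label{eq:before}
s_t\leq\frac1{2\epsilon}\qquad\text{or}\qquad h\norm{\bv_t}\geq4\epsilon .
\end{equation}
This implies \eqref{eq:three}, so we may assume that $t_0\leq T$. The steps before $t_0$ sum to more than $\epsilon^{-2}/2$, so the large ones among them sum to at least $1/h$. If step $t_0-1$ were large, then \eqref{eq:heat} would give $\norm{\bv_{t_0}}^2\geq2V(1-e^{-2})>V$, contradicting \eqref{eq:trigger}. Step $t_0-1$ therefore comes after all the large steps, and from that step onward the step sizes are small and non-increasing.

Now fix $t\in[t_0,T]$ and let $S=\sum_{r=t_0-1}^{t-1}\eta_r$. Suppose first that $S\leq1/h$, and apply \eqref{eq:before} at time $t_0-1$. Either $s_t\leq\frac1{2\epsilon}+\frac\epsilon h\leq\frac1\epsilon$, or $h\norm{\bv_t}\geq4\epsilon\cdot4^{-hS}\geq\epsilon$, where we used $1-a\geq4^{-a}$ on $[0,\frac12]$. In both cases \eqref{eq:three} holds.

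Suppose instead that $S>1/h$. Then $\sum_{r=t_0+1}^{t-1}\eta_r\geq1/h-1\geq6\log(1/\epsilon)$. By monotonicity, $|u_{t_0+1}|=\eta_{t_0}\geq1/T\geq\epsilon^4$. From then on $u$ receives no noise and $|u|$ does not decrease. While $|u|\leq1$, step $r$ multiplies it by at least $1+\eta_r\geq e^{\eta_r/2}$. Hence $|u_t|\geq\epsilon$. On the other hand, $|u_t|\leq3+2\epsilon\cdot\epsilon^{-2}/8\leq1/\epsilon$. So \eqref{eq:three} holds in this case too.
\end{proof}

\subsection{Lower bounds for arbitrary schedules}\label{subsec:arbitrary}

We now allow any $\Fcal_t$-measurable step sizes in $[0,\frac12]$. In the next two theorems the function does not depend on the schedule, but the law of $\bxi_t$ depends on $\eta_t$. For a schedule fixed in advance, this just means that the noise depends on time, as it does in the lower bounds of \cite{drori}.

\begin{theorem}\label{thm:seven}
There is a uniformly smooth $f$ in dimension $\Ocal(\epsilon^{-3/2})$, and zero-mean noise with $\norm{\bxi_t}\leq1$ whose law depends only on $(\bx_t,\eta_t)$, such that for any step sizes, $\norm{\nabla f(\bx_t)}\geq\epsilon/2$ for all $t\leq\epsilon^{-7/2}/250$.
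\end{theorem}

\begin{proof}
Let $\delta=\sqrt\epsilon$ and $I=\lfloor1/(\epsilon\delta)\rfloor$. For $x\in\reals$ and $\by=(\by^0,\ldots,\by^I)$ with blocks $\by^i\in\reals^2$, define
\[
f(x,\by)=-\mu(\epsilon x)+\frac{\chi(\norm{\by}^2)}2\sum_{i=0}^I\mu_i(x)\norm{\by^i}^2,\qquad\mu_i(x)=\mu(x-(i-4)\delta).
\]
The sum is a diagonal quadratic form whose coefficients have bounded derivatives of all orders, so the family is uniformly smooth. Call $m_i=\frac12\norm{\by^i}^2$ the \emph{mass} of block $i$. The idea is to use the noise to keep the total mass close to $\epsilon$, which cancels the slope in $x$.

At a given time, we call block $\lfloor x/\delta\rfloor$ \emph{current}, and the blocks before it \emph{old}. We maintain three invariants: $0\leq x\leq1/\epsilon$, the total mass is at most $\epsilon$, and all blocks after the current one are zero. Under these invariants,
\[
-\partial_xf=\epsilon-\sum_i\mu_i'(x)m_i\geq0,\qquad\nabla_{\by^i}f=\mu_i(x)\by^i .
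\]
The current block has $\mu_i\in[4\delta,5\delta]$ and $\mu_i'=1$, and the old blocks have $\mu_i\in[4\delta,2]$. If the total mass is at most $\epsilon/2$ then $|\partial_xf|\geq\epsilon/2$, and otherwise $\norm{\nabla_\by f}\geq4\delta\norm{\by}\geq4\epsilon$. It therefore suffices to maintain the invariants.

The noise lies in the plane of the current block, is orthogonal to $\by^i$, and has a random sign. Its length $r_t$ is the largest number in $[0,1]$ for which the total mass after the step is at most $\epsilon$. The gradient part of a step removes between $\eta_t\mu_im_i$ and $2\eta_t\mu_im_i$ from the mass of block $i$, and the noise adds $a_t=\eta_t^2r_t^2/2$ to the mass of the current block. Since $x_t$ does not decrease, the only invariant left to check is $x_t\leq1/\epsilon$. We prove it by induction on $t$.

Let $b_t$ be $\epsilon$ minus the total mass at time $t$. Let $\ell_t$ and $\ell_t'$ be the masses removed at step $t$ from the current block and from the old blocks, respectively. Then
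\[
a_t=\min\{b_t+\ell_t+\ell'_t,\ \eta_t^2/2\},\qquad b_{t+1}=b_t+\ell_t+\ell_t'-a_t,\qquad\ell_t\leq10\eta_t\delta^3,
\]
and
\begin{equation}\label{eq:advance}
x_{t+1}-x_t\leq\eta_tb_t+\frac{\ell_t'}{4\delta}.
\end{equation}
A block has mass at most $\epsilon$ when it becomes old, and never gains mass afterwards. Hence $\sum_{s<t}\ell_s'\leq\epsilon x_t/\delta=\delta x_t$, and by telescoping, $\sum_{s<t}(a_s-\ell_s)\leq\delta^2+\delta x_t$. We claim that
\begin{equation}\label{eq:pay}
\eta_tb_t\leq\frac{a_t-\ell_t}{10\delta}+80\delta^5 .
\end{equation}
If $\eta_t\leq40\delta^3$, then $\eta_tb_t$ and $\ell_t/(10\delta)$ are both at most $40\delta^5$. If $\eta_t>40\delta^3$ and $a_t=\eta_t^2/2$, then $a_t-\ell_t\geq\eta_t^2/4\geq10\delta^3\eta_t\geq10\delta\eta_tb_t$. In the remaining case, $a_t-\ell_t\geq b_t\geq10\delta\eta_tb_t$. This proves \eqref{eq:pay}.

Summing \eqref{eq:advance} and \eqref{eq:pay} gives $x_t\leq\frac{x_t}4+\frac{\delta+x_t}{10}+80t\delta^5$. So $x_t\leq\delta+125t\delta^5$, which is at most $1/\epsilon$ for $t\leq\epsilon^{-7/2}/250$.
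\end{proof}

The next result shows that the last term in \eqref{eq:T} is also necessary, even if averaging is allowed.

\begin{theorem}\label{thm:tails}
Let $q\in[2,3]$. There is a uniformly smooth $f:\reals^2\to\reals$, and noise satisfying \eqref{eq:noise} with $\sigma=1$ whose law depends only on $\eta_t$, with the following property. For any step sizes and any $T\leq\frac12\epsilon^{-2q/(q-1)}$, with probability at least $0.95$ we have $\norm{\nabla f}\geq\epsilon$ on the entire convex hull of $\bx_1,\ldots,\bx_T$.
\end{theorem}

\begin{proof}
Fix a smooth staircase $\psi:\reals\to\reals$ with $\psi(y+1)=\psi(y)+1$ and $|\psi(y)-y|\leq1$ for all $y$, and $\psi(y)=y^2/2$ for $|y|\leq\frac14$. Fix a smooth $\phi$ which is the identity on $[-10,\infty)$ and constant on $(-\infty,-11]$. The family
\[
f(x,y)=\phi(\psi(y)-\epsilon x)
\]
is uniformly smooth. On a neighborhood of the half-plane $U=\{y-\epsilon x\geq-5\}$ we have $f=\psi(y)-\epsilon x$, so $\norm{\nabla f}\geq\epsilon$ on $U$. Since $U$ is convex, it suffices to keep the iterates in $U$.

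Call a step \emph{large} if $\eta_t\geq\eta_*:=(2\epsilon^2)^{1/(q-1)}$. At a large step, let $B_t$ be a Bernoulli variable with mean $p_t=2\eta_t\epsilon^2$, and take $\bxi_t=(0,(p_t-B_t)/\eta_t)$. This noise has mean zero, and its $q$-th moment is at most $p_t/\eta_t^q\leq1$. At the other steps, take $\bxi_t=\mathbf0$ and $p_t=B_t=0$.

Let $n_t=\sum_{s<t}B_s$ and $o_t=y_t-n_t$. As long as the previous iterates are in $U$, induction gives $x_t=\epsilon\sum_{s<t}\eta_s$ and
\[
o_t=(1-\eta_{t-1})o_{t-1}-p_{t-1}\in[-2\epsilon^2,0].
\]
Let $Z_t$ be the sum of $\eta_s\epsilon^2-B_s$ over the large steps $s<t$. At such a step,
\[
\E[e^{\eta_s\epsilon^2-B_s}\mid\Fcal_s]\leq\exp\big(\eta_s\epsilon^2-(1-e^{-1})p_s\big)\leq1 .
\]
So $e^{Z_t}$ is a nonnegative supermartingale, and $\sup_tZ_t\leq3$ with probability at least $1-e^{-3}\geq0.95$. On this event, by induction on $t\leq T$,
\[
y_t-\epsilon x_t\geq o_t-Z_t-T\eta_*\epsilon^2\geq-5 . \qedhere
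\]
\end{proof}

\begin{remark}[Tightness]
Fix $L,\rho,\Delta,\sigma$ and $q\geq2$. By Thms.~\ref{thm:cyclic}, \ref{thm:seven} and~\ref{thm:tails}, the number of iterations which SGD with the best bounded step sizes needs to guarantee $\E[\min_t\norm{\nabla f(\bx_t)}]\leq\epsilon$ is $\epsilon^{-\max\{7/2,\,2q/(q-1)\}}$, up to a factor of $\Ocal(\log^{5/2}(1/\epsilon))$. This remains true if any finite number of higher derivatives is assumed to be Lipschitz. We do not know the optimal power of the logarithm.
\end{remark}

\section{Upper bounds in the convex case}\label{sec:convex}

The constructions of Section~\ref{sec:lower} all rely on non-convexity. For convex functions, a monotone schedule is already near-optimal, and neither a Lipschitz Hessian nor moments above the second are needed.

\begin{theorem}\label{thm:convex}
Let $f$ be convex with $L$-Lipschitz gradient, let \eqref{eq:noise} hold with $q=2$, and let $0<\epsilon^2<L\Delta$. Put $J=\lceil\log_2(L\Delta/\epsilon^2)\rceil$ and $K=\lceil J\sigma^2/\epsilon^2\rceil$. Run SGD in phases $j=0,\ldots,J$, where phase $j$ has $K_j=\max\{2^{J-j},K\}$ iterations with step size $2^{J-j}/(LK_j)$. Then the step sizes are non-increasing, the number of iterations is
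\[
T\leq\frac{4L\Delta}{\epsilon^2}+(J+1)\Big\lceil\frac{J\sigma^2}{\epsilon^2}\Big\rceil,
\]
and the last iterate satisfies $\E\norm{\nabla f(\bx_{T+1})}^2\leq16\epsilon^2$.
\end{theorem}

A complexity of $\tilde\Ocal(\epsilon^{-2})$ was obtained by recursive regularization in \cite{allenzhu,foster}. The noise term in \cite{foster} is of order $J^3\sigma^2/\epsilon^2$, and the same paper proves a lower bound of order $J\sigma^2/\epsilon^2$ for all algorithms. Plain SGD thus saves one logarithm in the noise term, although its noiseless term is not accelerated.

The proof uses a discrete version of a regularization estimate for convex gradient flows \cite[Chapter~4]{ambrosio}. We prove it in the appendix, using a potential similar to one in \cite{taylor}.

\begin{lemma}\label{lem:gd}
Let $f$ be convex with $L$-Lipschitz gradient, let $0<\eta\leq1/L$, and let $\by_{k+1}=\by_k-\eta\nabla f(\by_k)$. Then for every $k\geq1$ and every $\bu\in\reals^d$,
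\[
\norm{\nabla f(\by_k)}^2\leq\frac{f(\by_0)-\inf f}{\eta k}
\qquad\text{and}\qquad
\norm{\nabla f(\by_k)}^2\leq\norm{\nabla f(\bu)}^2+\frac{\norm{\by_0-\bu}^2}{(\eta k)^2}.
\]
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:convex}]
The step sizes of phase $j$ equal $\min\{1/L,\tau_j/K\}$ and sum to $\tau_j:=2^{J-j}/L$. In particular they are non-increasing, and $T\leq2^{J+1}+(J+1)K$ gives the stated count.

Let $\bv_j$ be the SGD iterate at the end of phase $j$. Let $\bu_j$ be the point at which this phase would have ended, from the same starting point, had there been no noise. The map $\bx\mapsto\bx-\eta\nabla f(\bx)$ is non-expansive for $\eta\leq1/L$, and the noise is centered. Each step therefore adds at most $(\tau_j/K_j)^2\sigma^2$ to the mean squared distance between the two trajectories, so
\[
\E\norm{\bv_j-\bu_j}^2\leq\tau_j^2\sigma^2/K_j\leq\tau_j^2\epsilon^2/J .
\]
The first part of Lemma~\ref{lem:gd} gives $\norm{\nabla f(\bu_0)}^2\leq\Delta/\tau_0\leq\epsilon^2$. The second part, with $\by_0=\bv_{j-1}$ and $\bu=\bu_{j-1}$, gives
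\[
\E\norm{\nabla f(\bu_j)}^2\leq\E\norm{\nabla f(\bu_{j-1})}^2+4\epsilon^2/J .
\]
Hence $\E\norm{\nabla f(\bu_J)}^2\leq5\epsilon^2$. Since $\tau_J=1/L$, we also have $\E\norm{\nabla f(\bv_J)-\nabla f(\bu_J)}^2\leq\epsilon^2$, and the result follows.
\end{proof}

\appendix

\section{Additional Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:move}}

We write the iterate as $\bx_t=\bz_t+\bw_t$, where $\bw_t$ collects the recent noise along directions of positive curvature, and we measure progress at $\bz_t$. Curvature is evaluated at an anchor point, which is reset at random times. The decomposition is used only in the analysis and has no effect on the iterates.

\paragraph{States and potential.}
Put $\lambda=1/\tau\leq2L$ and $A=640$. The constants $C$ below do not depend on $A$ or $c$ until $c$ is fixed. Define
\[
\kappa(\bw)=\min\Big\{\sqrt{\lambda^2+A^2\rho^2\norm{\bw}^2},\ 2AL\Big\}.
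\]
This function is non-decreasing in $\norm{\bw}$, and it satisfies
\begin{equation}\label{eq:kappa}
\begin{gathered}
\max\big\{\lambda,\ A\min\{\rho\norm{\bw},2L\}\big\}\leq\kappa(\bw)\leq\lambda+A\rho\norm{\bw},\\
|\kappa(\bw)-\kappa(\bw')|\leq A\min\{\rho\norm{\bw-\bw'},2L\}.
\end{gathered}
\end{equation}
We take $c\leq\frac1{4A}$, so that $\eta_t\kappa(\bw)\leq\frac12$ for all $t$ and $\bw$.

For a point $\ba$, let $H=\nabla^2f(\ba)$, and let $P$ be the orthogonal projection onto the span of the eigenvectors of $H$ with positive eigenvalues. A \emph{state} is a triple $S=(\ba,\bz,\bw)$ with $P\bw=\bw$. It represents the point $\bx=\bz+\bw$. For a given state, we write
\[
\be=\bz-\ba,\quad\bg=\nabla f(\bz),\quad\bb=\nabla f(\bx)-\bg-H\bw,\quad Q=\bw^\top H\bw\geq0,\quad\kappa=\kappa(\bw),
\]
and we define
\[
V=\tfrac1{20}\norm{\be}^2+5\norm{\bw}^2,\qquad
\Psi(S)=f(\bz)+\kappa V,\qquad
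\Ecal=\norm{\bg}^2+\kappa^2(\norm{\be}^2+\norm{\bw}^2).
\]

On the segment from $\bz$ to $\bx$, the Hessian differs from $H$ by at most $\min\{\rho(\norm{\be}+\norm{\bw}),2L\}$. By \eqref{eq:kappa}, this quantity times $\norm{\bw}$ is at most $\frac\kappa A(\norm{\be}+\norm{\bw})$, as one sees by treating the cases $\rho\norm{\bw}\leq2L$ and $\rho\norm{\bw}>2L$ separately. Therefore
\begin{equation}\label{eq:taylor}
\norm{\bb}^2\leq\frac{2\Ecal}{A^2},\qquad
f(\bx)-f(\bz)\leq\inner{\bg,\bw}+\frac Q2+\frac\kappa A(\norm{\be}+\norm{\bw})\norm{\bw}.
\end{equation}

\paragraph{Dynamics.}
We start from $S_1=(\bx_1,\bx_1,\mathbf0)$, and obtain $S_{t+1}$ from $S_t$ in two moves.
\begin{enumerate}
\item \emph{Reset.} With probability $p=\eta_t\kappa\leq\frac12$, replace the state by $(\bx_t,\bx_t,\mathbf0)$.
\item \emph{Step.} From the resulting state, keep $\ba$, let $\bzeta=\eta_t\bxi_t$, and set
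\[
\bz^+=\bz-\eta_t(\bg+\bb)-(I-P)\bzeta,\qquad\bw^+=(I-\eta_tH)\bw-P\bzeta .
\]
\end{enumerate}
Then $P\bw^+=\bw^+$ and $\bz^++\bw^+=\bx_{t+1}$, so $S_t$ represents $\bx_t$ for every $t$. The resets are generated by auxiliary uniform variables, independent of each other and of the run of SGD. Conditioning on them does not affect \eqref{eq:noise}. All expectations below are finite, since $\nabla f$ is Lipschitz, $\kappa$ is bounded and the noise has bounded variance.

\paragraph{The effect of a step.}
In this part, $\E$ denotes expectation over $\bxi_t$ given the past and the state after the reset move. Let $\bar\be=\be-\eta_t(\bg+\bb)$, $\bar\bw=(I-\eta_tH)\bw$ and $\bar V=\frac1{20}\norm{\bar\be}^2+5\norm{\bar\bw}^2$. Since $\eta_tL\leq1$,
\[
f(\ba+\bar\be)\leq f(\bz)-\eta_t\inner{\bg,\bg+\bb}+\frac{\eta_t}2\norm{\bg+\bb}^2=f(\bz)-\frac{\eta_t}2\norm{\bg}^2+\frac{\eta_t}2\norm{\bb}^2 .
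\]
Expand $f(\bz^+)$ to second order around $\ba+\bar\be$. The linear term has mean zero. The quadratic term is at most $\frac\rho2\norm{\bar\be}\norm{\bzeta}^2$, because $H$ is negative semidefinite on the range of $I-P$. The remainder is at most $\min\{\rho\norm{\bzeta}^3,L\norm{\bzeta}^2\}$. By \eqref{eq:gamma},
\begin{equation}\label{eq:fstep}
\E f(\bz^+)\leq f(\bz)-\frac{\eta_t}2\norm{\bg}^2+\frac{\eta_t}2\norm{\bb}^2+C\rho\eta_t^2\sigma^2\sqrt{\bar V}+\Gamma\eta_t^q .
\end{equation}

We turn to the term $\kappa V$. Since $\bw$ is in the range of $P$, we have $\norm{H\bw}^2\leq LQ$, and hence $\norm{\bar\bw}^2\leq\norm{\bw}^2-\eta_tQ$. Using $2\kappa\norm{\be}\norm{\bg+\bb}\leq\frac12\kappa^2\norm{\be}^2+2\norm{\bg+\bb}^2$ and $\eta_t\kappa\leq\frac12$, we get
\begin{equation}\label{eq:Vdet}
\kappa\bar V-\kappa V\leq\eta_t\Big(\frac{\kappa^2\norm{\be}^2}{40}+\frac{\norm{\bg}^2+\norm{\bb}^2}4-5\kappa Q\Big).
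\end{equation}
Let $\kappa^+$ and $V^+$ be the values after the step. Then $V^+\leq\bar V+\ell(\bzeta)+5\norm{\bzeta}^2$, where $\ell$ is a linear functional of norm at most $C\sqrt{\bar V}$. We bound the product of $\kappa^+$ with each of these three terms. First, $\E(\kappa^+)^2\leq\kappa^2+A^2\rho^2\eta_t^2\sigma^2$, so by Jensen's inequality,
\[
\E[\kappa^+]\,\bar V\leq\kappa\bar V+\frac{A^2\rho^2\eta_t^2\sigma^2}{2\lambda}\bar V .
\]
Second, $\ell(\bzeta)$ has mean zero, so by \eqref{eq:kappa},
\[
\E[\kappa^+\ell(\bzeta)]=\E[(\kappa^+-\kappa(\bar\bw))\,\ell(\bzeta)]\leq CA\rho\eta_t^2\sigma^2\sqrt{\bar V}.
\]
Third, by \eqref{eq:kappa} and \eqref{eq:gamma},
\[
\E[\kappa^+\norm{\bzeta}^2]\leq\big(\lambda+A\rho\sqrt{\bar V}\big)\eta_t^2\sigma^2+2A\Gamma\eta_t^q .
\]

To collect these terms, note that $A\rho\sqrt{\bar V}\leq\lambda+A^2\rho^2\bar V/\lambda$. Also, $\kappa\norm{\bar\be}\leq\kappa\norm{\be}+\frac12\norm{\bg+\bb}$, which gives $\lambda^2\bar V\leq\kappa^2\bar V\leq C\Ecal$. The hypothesis $\rho^2\sigma^2\eta_t\leq c\lambda^3$ then yields $\rho^2\eta_t^2\sigma^2\bar V/\lambda\leq Cc\,\eta_t\Ecal$. Adding \eqref{eq:fstep}, \eqref{eq:Vdet} and the three bounds above, and using \eqref{eq:taylor} for $\bb$, we obtain
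\begin{equation}\label{eq:step}
\E\Psi(S^+)-\Psi(S)\leq\eta_t\Big(-\frac{\norm{\bg}^2}4-5\kappa Q+\frac{\kappa^2\norm{\be}^2}{40}+\Big(\frac2{A^2}+CA^2c\Big)\Ecal\Big)+\nu_t,
\end{equation}
where $\nu_t=C\lambda\eta_t^2\sigma^2+11A\Gamma\eta_t^q$. We now fix $c$ so small that $CA^2c\leq\frac1{160}$. A state which has just been reset has $\be=\bw=\mathbf0$ and $\Ecal=\norm{\bg}^2$, so for such a state the right-hand side of \eqref{eq:step} is at most $\nu_t$.

\paragraph{The effect of a reset.}
A reset changes $\Psi$ by $f(\bx)-f(\bz)-\kappa V$. By \eqref{eq:taylor} and the inequality $\kappa\norm{\bg}\norm{\bw}\leq\frac1{16}\norm{\bg}^2+4\kappa^2\norm{\bw}^2$, this change multiplied by its probability $p=\eta_t\kappa$ is at most
\begin{equation}\label{eq:reset}
\eta_t\Big(\frac{\norm{\bg}^2}{16}+\frac{\kappa Q}2-\frac{\kappa^2\norm{\be}^2}{20}-\kappa^2\norm{\bw}^2+\frac2A\Ecal\Big).
\end{equation}
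With probability $1-p\in[\frac12,1]$ there is no reset, and \eqref{eq:step} applies to $S_t$ itself. Writing $\Ecal_t$ for the value of $\Ecal$ at $S_t$, the conditional expectation of $\Psi(S_{t+1})-\Psi(S_t)$ is therefore at most
\[
\eta_t\Big(-\frac{\norm{\bg}^2}{16}-\frac{\kappa^2\norm{\be}^2}{40}-\kappa^2\norm{\bw}^2+\Big(\frac4A+\frac1{160}\Big)\Ecal_t\Big)+\nu_t\leq-\frac{\eta_t}{80}\Ecal_t+\nu_t .
\]
We have $\Psi(S_1)=f(\bx_1)$, $\Psi\geq\inf f$ and $\sum_{t<t_M}\eta_t\leq8M\tau$. Summing over $t$ gives
\begin{equation}\label{eq:energy}
\sum_{t<t_M}\eta_t\,\E\,\Ecal_t\leq C\big(\Delta+M\eta\sigma^2+M\tau\Gamma\eta^{q-1}\big).
\end{equation}

\paragraph{Bounding the movement.}
A reset has probability at least $\eta_t\lambda$, so $\E\norm{\bw_{t+1}}^2\leq(1-\eta_t\lambda)\E\norm{\bw_t}^2+\eta_t^2\sigma^2$. By induction, $\E\norm{\bw_t}^2\leq\tau\eta\sigma^2$ for all $t$.

Let $R_t$ be the indicator of a reset at time $t$, and let $P_t'$ be the projection used in the step that follows. With $\bg,\bb,H,\kappa$ referring to $S_t$,
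\[
\bz_{t+1}-\bz_t=-\eta_t(\bg+\bb)+R_t(I-\eta_tH)\bw_t-(I-P_t')\eta_t\bxi_t .
\]
Given the past, the mean of this increment has norm at most $\eta_t(\norm{\bg+\bb}+\kappa\norm{\bw_t})\leq C\eta_t\sqrt{\Ecal_t}$. Its variance is at most $\eta_t\kappa\norm{\bw_t}^2+\eta_t^2\sigma^2\leq\tau\eta_t\Ecal_t+\eta_t^2\sigma^2$. For $s,t$ in the $j$-th block, we apply the Cauchy--Schwarz inequality to the sum of the conditional means, and orthogonality to the sum of the martingale differences. Together with the bound on $\bw$, this gives
\[
D_j^2\leq C\tau\sum_{t_{j-1}\leq t<t_j}\eta_t\,\E\,\Ecal_t+C\tau\eta\sigma^2 .
\]
Averaging over $j$ and using \eqref{eq:energy} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:valley}}

Let $N=JK$ and $\gamma_i=2^{\lceil i/K\rceil-J}\eta$, so that $\eta_{m-i}=\eta_{m+i-1}=\gamma_i$ for $i\in[N]$. Let $H=\nabla^2f(\bx_{m-N})$ be the Hessian at the start of the cycle, and define
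\[
\bb_t=\nabla f(\bx_t)-\nabla f(\bx_{m-N})-H(\bx_t-\bx_{m-N}).
\]
Then $\E\norm{\bb_t}\leq\rho D^2/2$ throughout the cycle. Put $\bv=\nabla f(\bx_m)-\bb_m$, $\by_t=\bx_t-\bx_m$ and $\bu_t=\bb_t+\bxi_t$. Since $\nabla f(\bx_t)=\bv+H\by_t+\bb_t$, the iteration reads
\begin{equation}\label{eq:linear}
\by_{t+1}=(I-\eta_tH)\by_t-\eta_t(\bv+\bu_t),\qquad\by_m=\mathbf0 .
\end{equation}

We solve \eqref{eq:linear} for $\bv$, one eigenvector of $H$ at a time. Fix an eigenvector with eigenvalue $h\in[-L,L]$, and denote components along it by $v,y_t,u_t$. Let $\pi_i=\prod_{l=1}^i(1-\gamma_lh)$, with $\pi_0=1$.

If $h\geq0$, we use the first half of the cycle. Multiplying \eqref{eq:linear} at $t=m-i$ by $\omega_i:=\pi_{i-1}$, and summing over $i\in[N]$, gives
\[
\sum_{i=1}^N\gamma_i\omega_i\,(v+u_{m-i})=\pi_N\,y_{m-N},\qquad\text{where }0\leq\pi_N\leq\omega_N .
\]
If $h<0$, we use the second half. Multiplying \eqref{eq:linear} at $t=m+i-1$ by $\omega_i:=1/\pi_i$, and summing, gives
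\[
\sum_{i=1}^N\gamma_i\omega_i\,(v+u_{m+i-1})=-\omega_N\,y_{m+N}.
\]
In both cases $1\geq\omega_1\geq\cdots\geq\omega_N\geq0$, and $\omega_K\geq1-K\gamma_1L\geq\frac12$. Let $Z=\sum_i\gamma_i\omega_i>0$. We claim that
\[
\frac{\omega_N}Z\leq\frac1{\eta K}\qquad\text{and}\qquad\frac{\gamma_i\omega_i}Z\leq\frac2K\quad\text{for all }i\in[N].
\]
The first inequality follows by keeping only the last $K$ terms of $Z$. For $i\leq K$, the second follows from $Z\geq K\gamma_1/2$. For $i>K$, it holds because each of the $K$ indices $l$ with $\gamma_l=\gamma_i/2$ contributes at least $\gamma_i\omega_i/2$ to $Z$.

Dividing by $Z$ and combining the eigenvectors, we obtain
\[
\bv=B\,\by_{m-N}+B'\,\by_{m+N}-\sum_{t=m-N}^{m+N-1}W_t\,(\bb_t+\bxi_t),
\]
where the matrices $B,B',W_t$ are functions of $H$ alone, with $\norm{B},\norm{B'}\leq\frac1{\eta K}$ and $\norm{W_t}\leq\frac2K$. In particular they are $\Fcal_{m-N}$-measurable. The vectors $W_t\bxi_t$ are therefore martingale differences, and $\E\norm{\sum_tW_t\bxi_t}^2\leq2N\cdot4\sigma^2/K^2=8J\sigma^2/K$. Finally,
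\[
\E\norm{\nabla f(\bx_m)}\leq\E\norm{\bv}+\E\norm{\bb_m}\leq\frac{2D}{\eta K}+\sigma\sqrt{\frac{8J}K}+(4J+1)\frac{\rho D^2}2,
\]
which implies the claim. \qed

\subsection{Proof of Lemma~\ref{lem:gd}}

Write $\bg_k=\nabla f(\by_k)$ and $f_k=f(\by_k)$. A convex function with $L$-Lipschitz gradient satisfies $f(\bx)\geq f(\by)+\inner{\nabla f(\by),\bx-\by}+\frac1{2L}\norm{\nabla f(\bx)-\nabla f(\by)}^2$ for all $\bx,\by$. Applying this to $\by_k$ and $\by_{k+1}$, and using $\eta\leq1/L$, gives
\begin{equation}\label{eq:descent}
f_{k+1}\leq f_k-\frac\eta2\big(\norm{\bg_k}^2+\norm{\bg_{k+1}}^2\big).
\end{equation}
The gradient step is non-expansive, so $\norm{\bg_{k+1}}\leq\norm{\bg_k}$. Summing \eqref{eq:descent} now gives the first claim.

For the second claim, let
\[
\Phi_k=(\eta k)^2\norm{\bg_k}^2+2\eta k\,(f_k-f(\bu))+\norm{\by_k-\bu}^2 .
\]
By convexity, $\norm{\by_{k+1}-\bu}^2\leq\norm{\by_k-\bu}^2-2\eta(f_k-f(\bu))+\eta^2\norm{\bg_k}^2$. Combined with \eqref{eq:descent}, this gives
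\begin{align*}
\Phi_{k+1}-\Phi_k&\leq\eta^2\big((k+1)^2\norm{\bg_{k+1}}^2-(k^2-1)\norm{\bg_k}^2\big)+2\eta(k+1)(f_{k+1}-f_k)\\
&\leq\eta^2k(k+1)\big(\norm{\bg_{k+1}}^2-\norm{\bg_k}^2\big)\leq0 .
\end{align*}
Hence $\Phi_k\leq\norm{\by_0-\bu}^2$. Using convexity once more,
\[
2\eta k\,(f_k-f(\bu))+\norm{\by_k-\bu}^2\geq2\eta k\inner{\nabla f(\bu),\by_k-\bu}+\norm{\by_k-\bu}^2\geq-(\eta k)^2\norm{\nabla f(\bu)}^2 .
\]
Substituting this into $\Phi_k$ and dividing by $(\eta k)^2$ completes the proof. \qed

\end{document}
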